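# A Cubic Law for Gyro-Bias Rejection and Torque Smoothness in Axisymmetric Linear MRP-based Attitude Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid path-lifting algorithm of Martins, Cardeira, and Oliveira allows a feedback that is linear in the modified Rodrigues parameters (MRP), apart from a term canceling the gyroscopic torque, to stabilize attitude globally. Their torque jumps when the MRP switch, and a gyro bias produces a pointing error. This paper studies how far a linear dynamic compensator can remove both defects. For every locally exponentially stable axisymmetric loop with continuous torque, of any order and with any hysteresis width, global convergence requires $|\beta|M^3\ge10^{-4}\lambda^8$. Here $\beta$ is the pointing error per unit bias, $M$ is the gain from attitude noise to angular jerk, and $\lambda$ is a bandwidth. Exact bias rejection is therefore impossible in this class. For hysteresis widths up to $1/2$ and large $M/\lambda^3$, an explicit controller attains the bound up to an absolute constant, for every inertia. The obstruction is a coning motion that never triggers a switch. A qualitative version holds without symmetry: for every inertia, a locally exponentially stable PID law with positive scalar gains is globally stable, but every sufficiently fast first-order filter on the MRP destroys its global stability.

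## I. Introduction

### A. Background and Motivation

No continuous feedback makes an attitude globally asymptotically stable [2]. Martins, Cardeira, and Oliveira [1] avoid this obstruction with a very simple structure. A hybrid algorithm, which extends that of [3], extracts an MRP vector $\vartheta$ from the rotation matrix and replaces it by its shadow when its norm reaches $1+\delta$. Once the gyroscopic torque is canceled, the linear law $-k_\vartheta\vartheta-k_\omega\omega$ gives global stability.

This law has two practical defects. Its torque jumps at each switch, and a constant gyro bias $b$ leaves the pointing error $-(k_\omega/k_\vartheta)b$. The framework of [1] admits controller states, and the usual remedies are also linear: a low-pass filter for the first defect and an integrator for the second. In the linearized loop, the two can be combined without difficulty. The question is whether this can be done without losing global stability.

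### B. Related Work

The closest work is [1], together with its extension to saturated position and heading tracking [5]. Both give sufficient conditions for global stability. The passivity of the MRP kinematics, with the logarithmic storage function used below, is due to Tsiotras [4], who also obtained stabilizing lead filters. Global bias compensation has been achieved with nonlinear observers [6], [7], which lie outside the class studied here. Samiei and Butcher [8] describe a different failure of linear MRP feedback, in which a measurement delay causes chattering at the switching surface. The results below are necessary conditions, and they concern motions that never reach that surface.

Several ingredients are classical. Coning kinematics come from the study of gyroscopic sensors [9]. Phase lag is known to cause false lock in phase-locked loops [10], and the word *lock* is borrowed from there. The main proof adapts Bode's gain–phase principle [11] and Tannenbaum's interpretation of a gain margin as a set of values omitted by an analytic function [12]. The use of degree theory to justify harmonic balance goes back to Bergen and Franks [13]. The inequality that results, and the matching construction, appear to be new.

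### C. Contributions

All results concern finite-dimensional linear time-invariant compensators, combined with the canceling term and the switching rule of [1].

1. A locally exponentially stable axisymmetric loop cannot combine global convergence, continuous torque, and exact bias rejection. If it has the last two properties, it has a coning solution whose amplitude is an explicit function of its gain margin.
2. The main result is quantitative: with continuous torque, global convergence of such a loop forces $|\beta|\ge10^{-4}\lambda^8/M^3$. The constant depends neither on the order of the compensator nor on $\delta$.
3. For $\delta\le1/2$ and large $M/\lambda^3$, this bound is optimal up to an absolute constant. No such bound holds if only single-axis motions are required to converge.
4. Without any symmetry, a fast filter creates a periodic solution in every bias-rejecting loop that satisfies a positivity condition at high frequency. This covers PID control of an arbitrary rigid body. For a spherical body, the integrator leak needed under a fast first-order filter is found within a factor $1+O(\delta)$.

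### D. Organization

Section II defines the loops and their performance measures. Section III constructs the coning solutions. Section IV presents the lower bound and the controller that attains it. Section V treats loops without symmetry, Section VI applies the results to PID control, and Section VII concludes. The proofs are in the appendices.

## II. Notation and Preliminaries

The vectors $e_1,e_2,e_3$ are the principal axes of the body, $J=\operatorname{diag}(J_1,J_2,J_3)$ is its inertia, and $J_{\max}=\max_kJ_k$. The matrix $[v]_\times$ satisfies $[v]_\times w=v\times w$. Vectors of $\mathbb R^3$ are identified with pure quaternions, and $\bar q$ is the conjugate of $q$.

A path of unit quaternions $q=(q_0,\mathbf q)$ has body angular velocity $\omega=2\bar q\dot q$ and MRP vector $\vartheta=\mathbf q/(1+q_0)$. These satisfy [14]

$$\dot\vartheta=T(\vartheta)\omega,\qquad T(\vartheta)=\tfrac14\big((1-\|\vartheta\|^2)I_3+2[\vartheta]_\times+2\vartheta\vartheta^\top\big).$$

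With $U(\vartheta)=2\ln(1+\|\vartheta\|^2)$ and the shadow map $\Upsilon(\vartheta)=-\vartheta/\|\vartheta\|^2$, one has

$$\|T(\vartheta)\|=\tfrac14(1+\|\vartheta\|^2),\qquad \dot U=\vartheta^\top\omega,\qquad U(\Upsilon(\vartheta))=U(\vartheta)-4\ln\|\vartheta\|.\tag{1}$$

The body obeys $J\dot\omega=[J\omega]_\times\omega+\tau$. The torque is $\tau=-[J\omega]_\times\omega+u$, where

$$\dot\rho=A_c\rho+B_1\vartheta+B_2\omega,\qquad u=C_c\rho+D_1\vartheta+D_2\omega.$$

Only regulation is discussed, since the feedforward of [1] gives the tracking error the same dynamics. With $x=(\omega,\rho)$ and $\delta>0$, the *loop* is the hybrid system [15]

$$\begin{cases}\dot\vartheta=T(\vartheta)\omega,\quad \dot x=Ax-B\vartheta,\quad\omega=Cx,&\|\vartheta\|\le1+\delta,\\[2pt] \vartheta^+=\Upsilon(\vartheta),\quad x^+=x,&\|\vartheta\|=1+\delta.\end{cases}\tag{2}$$

Its linear part has the transfer matrix $G(s)=C(sI-A)^{-1}B$.

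System (2) is an instance of the system $\mathcal H_2$ of [1], restricted to the ball $\|\vartheta\|\le1+\delta$, which every other initial MRP enters in one jump. By [1, Lemma 2], each of its solutions is reproduced by the interconnection of the body on $\mathrm{SO}(3)$, the lifting algorithm, and the controller. The converse holds whenever the initial quaternion memory selects a unique lift.

**Definition 1.** The loop is *locally stable* if its linearization $\dot\vartheta=Cx/4$, $\dot x=Ax-B\vartheta$ is exponentially stable. It has *continuous torque* if $D_1=0$, or equivalently $CB=0$. A *lock* is a periodic solution of the flow along which $\vartheta$ is nonconstant and $\|\vartheta\|<1+\delta$.

The condition $D_1=0$ says exactly that the torque does not change at jumps. A lock rules out global convergence. Since it never jumps, it also survives any rule for resetting $\rho$ at the MRP switches.

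In a locally stable loop, for each $b\in\mathbb R^3$ the equations

$$Ax=B\vartheta,\qquad Cx=b\tag{3}$$

have a unique solution. Write it as $\vartheta=-Sb$. This is the steady pointing error of the linearized loop when the gyro reads $\omega+b$. The loop *rejects bias* if $S=0$, that is, if $C(\ker A)=\mathbb R^3$.

**Definition 2.** The loop is *axisymmetric* if $(A,B,C)$ is the direct sum of three single-input single-output channels, one for each axis, and the first two coincide. In that case $G=\operatorname{diag}(g,g,g_3)$.

This covers a body with $J_1=J_2$ under axis-by-axis control with equal transverse compensators. It also covers an arbitrary body when the same scalar compensator generates each component of $J^{-1}u$.

Consider a locally stable axisymmetric loop. Write $g=n/d$, where $d$ is the characteristic polynomial of the first channel. The polynomial $4sd+n$ is Hurwitz, and the transverse closed-loop response

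$$H(s)=\frac{g(s)}{4s+g(s)}=\frac{n(s)}{4sd(s)+n(s)}$$

satisfies $H(0)=1$ and $H(\infty)=0$. The performance measures are

$$\beta=e_3^\top Se_3=\frac1{g_3(0)},\qquad M=\sup_{\nu>0}\nu^3|H(i\nu)|,\qquad \lambda=\max\{\sigma>0:H(\sigma)=\tfrac12\}.$$

- The *bias sensitivity* $\beta$ vanishes exactly when $g_3$ has a pole at zero.
- The *jerk gain* $M$ is finite when the torque is continuous. In the linearized loop, $J_1M$ is the $\mathcal L^2$ gain from angle measurement error to torque rate on the first axis.
- The *bandwidth* $\lambda$ is the largest rate at which the step response, averaged with the weight $\lambda e^{-\lambda t}$, equals half its final value.

The stability proofs use the following standard fact.

**Lemma 1.** Let $\mathcal X$ be a closed forward invariant neighborhood of the origin that every maximal solution of (2) enters. Let $V$ be continuously differentiable, positive definite, and radially unbounded on $\mathcal X$. Suppose that, in $\mathcal X$, it decreases by at least a fixed positive amount at each jump, does not increase along flows, and is constant along no complete solution of the flow other than zero. Then the origin is globally asymptotically stable.

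*Proof:* See Appendix A. ∎

## III. Coning Solutions of Axisymmetric Loops

Along a coning motion, each component of $\vartheta$ and $\omega$ is a constant or a pure sinusoid. Harmonic balance is therefore exact, and global convergence forbids certain values of the frequency response.

For $\nu\ge0$ and $q_0\in[0,1)$, define $Y=Y(q_0,\nu)>0$ and $\Lambda=\Lambda(q_0,\nu)$ by

$$Y+4\beta^2\nu^2Y^2=(1+q_0)^3(1-q_0),\qquad \Lambda=-\frac{q_0(1+q_0)}2+i\beta\nu Y.\tag{4}$$

**Lemma 2.** Consider a locally stable axisymmetric loop, and let $\nu>0$ and $q_0\in[0,1)$. The conditions

$$H(i\nu)=\frac{\Lambda}{1+\Lambda}\qquad\text{and}\qquad g(i\nu)=4i\nu\Lambda$$

are equivalent. If they hold, the loop has a lock of period $2\pi/\nu$ with $\|\vartheta\|^2\equiv(1-q_0)/(1+q_0)\le1$.

*Proof:* See Appendix B. ∎

These locks always use a shortest MRP triplet, so they exist for every $\delta$. When $\beta=0$, the values of $\Lambda$ fill the interval $(-1,0]$. Coning at increasing amplitude then tests the linear loop at every gain above the nominal one.

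**Theorem 1.** Consider a locally stable axisymmetric loop with continuous torque and $\beta=0$. Its gain margin

$$\mu=\inf\{k\ge1:\ 4sd+kn\text{ is not Hurwitz}\}$$

is finite. For every $\delta>0$, the loop has a lock with $\|\vartheta\|\equiv r$, where $r\in(0,1)$ solves

$$\frac{(1+r^2)^2}{1-r^2}=\mu.$$

*Proof:* See Appendix C. ∎

For example, a gain margin of $2$ gives a lock with a constant error angle $4\arctan r\approx104^\circ$.

## IV. The Cubic Law

### A. Lower Bound

Theorem 1 leaves open the possibility that a compensator of high order makes $\beta$ arbitrarily small at no other cost. The main result excludes this.

**Theorem 2.** Consider a locally stable axisymmetric loop with continuous torque. If it has no lock with $\|\vartheta\|\le1$, then

$$|\beta|\,M^3\ \ge\ 10^{-4}\,\lambda^8.\tag{5}$$

In particular, (5) holds if, for some $\delta>0$, every maximal solution converges to the origin.

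*Proof:* See Appendix D. ∎

The exponents have the following explanation. Lemma 2 limits the phase lag of a function close to $H(s)-\beta s$ to about $180^\circ$. Hence $H$ cannot fall faster than $\lambda^2/s^2$ until it is comparable to $\beta s$, which happens at a frequency of order $(\lambda^2/|\beta|)^{1/3}$. The jerk gain, on the other hand, forces a faster decay beyond a frequency of order $M/\lambda^2$.

### B. A Controller That Attains the Bound

For $\varepsilon>0$ and $\ell\ge0$, consider the controller

$$\begin{gathered}\dot v=-v-\vartheta,\qquad\varepsilon\dot\rho_1=\vartheta-\rho_1,\qquad\varepsilon\dot\rho_2=\rho_1-\rho_2,\\ u=J(-\ell a-v-4\rho_1+2\rho_2),\qquad a:=\omega-v-2\varepsilon(\rho_1-\rho_2).\end{gathered}\tag{6}$$

Its torque is continuous, and differentiation gives $\dot a=-\ell a-\vartheta$. All three channels therefore have the transfer function

$$g(s)=\frac1{s+\ell}+\frac1{s+1}-\frac{2\varepsilon^2s}{(1+\varepsilon s)^2}.\tag{7}$$

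The design is a passive lead compensator with a small rate damping $\ell$. Its roll-off is chosen to have no group delay at low frequency.

**Theorem 3.** Let $J$ be arbitrary and $0<\delta\le1/2$. For all sufficiently small $\varepsilon>0$, and for both $\ell=100\varepsilon^3$ and $\ell=0$, the loop defined by (6) is locally stable, with $1/2<\lambda<1$ and $M\le2/\varepsilon$. Moreover:

1. If $\ell=100\varepsilon^3$, then $0<\beta\le100\varepsilon^3$ and the origin is globally asymptotically stable.
2. If $\ell=0$, then $\beta=0$, and every maximal solution for which $\vartheta,\omega,v,\rho_1,\rho_2$ are initially parallel to one axis converges to the origin.

*Proof:* See Appendix E. ∎

Speeding up time by a factor $k$ multiplies $\lambda$, $M$, and $\beta$ by $k$, $k^3$, and $k^{-1}$. Given specifications $\lambda\ge\lambda_0$ and $M\le M_0$, take $k=2\lambda_0$ and $\varepsilon=16\lambda_0^3/M_0$ in the first part. Let $\beta_{\min}$ be the infimum of $|\beta|$ over the globally convergent loops of Theorem 2 that meet these specifications. If $\delta\le1/2$ and $M_0/\lambda_0^3$ exceeds a constant depending on $\delta$, it follows that

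$$10^{-4}\,\frac{\lambda_0^8}{M_0^3}\ \le\ \beta_{\min}\ \le\ 3\cdot10^{5}\,\frac{\lambda_0^8}{M_0^3}.$$

The exponents are thus exact, although the constants have not been optimized.

The second part shows that the obstruction is three-dimensional. With $\ell=0$, the controller passes every single-axis test, at any initial spin rate, and yet it has a lock by Theorem 1.

## V. Loops Without Symmetry

For a general loop, coning is no longer an exact solution and there is no distinguished axis. A nearby periodic solution can still be found, with its axis selected by a degree argument on the sphere.

**Theorem 4.** Consider a locally stable loop, not necessarily decoupled, that rejects bias and satisfies

$$G(s)=\frac Ds-\frac E{s^2}+O(|s|^{-3})\quad\text{as }s\to\infty,$$

where $D=D^\top$ and $E+E^\top$ are positive definite. Pass $\vartheta$ through the filter $1/(1+\varepsilon s)$ before it enters the controller. Then, for every $\delta>0$ and all sufficiently small $\varepsilon>0$, the filtered loop has a lock. Along it, $\|\vartheta\|=1+O(\varepsilon)$ and $\|\omega\|$ is of exact order $\varepsilon^{-1/2}$.

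*Proof:* See Appendix F. ∎

The lock leaves every compact set as $\varepsilon\to0$. The theorem is therefore consistent with the robustness of well-posed hybrid systems [15, Ch. 7], which is semiglobal for perturbations of this kind.

## VI. Application to PID Attitude Control

Let $k_p,k_d,k_i>0$, and consider the filtered PID law with integrator leak $\ell\ge0$:

$$u=-k_p\rho-k_d\omega-k_iz,\qquad\dot z=\rho-\ell z,\qquad\varepsilon\dot\rho=\vartheta-\rho.\tag{8}$$

Here $\varepsilon=0$ means $\rho=\vartheta$. On every axis, the bias sensitivity is $\beta=k_d\ell/(k_p\ell+k_i)$. For $\varepsilon=\ell=0$, the Routh–Hurwitz test shows that local stability is equivalent to

$$\Delta:=k_pk_d-k_iJ_{\max}>0.$$

Local stability then persists for small $\varepsilon$ and $\ell$.

**Theorem 5.** Let $\Delta>0$ and $\delta>0$.

1. For every $J$, if $\varepsilon=\ell=0$, the origin is globally asymptotically stable.
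2. For every $J$, if $\ell=0$, the loop has a lock for all sufficiently small $\varepsilon>0$.
3. Let $J=I_3$, fix $\kappa>0$, and choose $\ell$ so that $\beta=\kappa\varepsilon^2$. Put $\kappa^*=k_p^2/(16\Delta)$. For all sufficiently small $\varepsilon>0$, the loop has a lock if $\kappa<\kappa^*$, and the origin is globally asymptotically stable if
$$\kappa>\Big(\frac{1+(1+\delta)^2}2\Big)^2\kappa^*.$$

*Proof:* See Appendix G. ∎

The first part is a consequence of the passivity established in [4] and is included for contrast. For the value $\delta=0.02$ used in [1], the two thresholds in the third part differ by about $4\%$. A first-order filter thus costs a bias sensitivity of order $\varepsilon^2$, whereas (6) reaches the optimal order $\varepsilon^3$.

## VII. Conclusion

Among locally stable axisymmetric linear loops, any two of global convergence, continuous torque, and exact bias rejection can be achieved, but not all three. Inequality (5) measures the conflict, and its exponents are optimal. Neither a wider hysteresis nor a reset at the switching instants can improve it.

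The quantitative bound has been proved only for axisymmetric loops, and whether it holds for all multivariable compensators remains open. The locks are not claimed to be attractive, so the results restrict global convergence and do not decide almost global convergence. Nonlinear compensators are not covered.

## Appendix A. Proof of Lemma 1

Since $\vartheta$ is bounded, $x$ is bounded on bounded time intervals. Each jump lands at radius $(1+\delta)^{-1}$, so jumps cannot accumulate, and maximal solutions exist for all $t\ge0$.

The function $V$ gives stability. It also shows that each solution is bounded and jumps finitely often. After the last jump, the solution obeys a smooth differential equation. Its limit set is invariant under that equation, lies in $\mathcal X$, and carries a constant value of $V$. Hence the limit set is the origin. ∎

## Appendix B. Proof of Lemma 2

Since $\operatorname{Re}\Lambda>-1$, the equivalence follows from $H=g/(4s+g)$. The conditions imply $H(i\nu)\ne1$, and hence $d(i\nu)\ne0$. Put

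$$b=\frac{\sqrt Y}{1+q_0},\qquad q_3=\frac{2\beta\nu Y}{1+q_0},\qquad q(t)=(q_0,\ b\cos\nu t,\ b\sin\nu t,\ q_3).$$

By (4), $b^2+q_3^2=1-q_0^2$, so $q$ is a unit quaternion. Its MRP vector has the stated norm, and its angular velocity is $\omega=2(q_0\dot{\mathbf q}-\mathbf q\times\dot{\mathbf q})$. Writing the first two components as a complex number gives

$$\vartheta_\perp=\frac{be^{i\nu t}}{1+q_0},\qquad\omega_\perp=2\nu b(q_3+iq_0)e^{i\nu t}=-4i\nu\Lambda\,\vartheta_\perp=-g(i\nu)\vartheta_\perp,$$

$$\omega_3=-2\nu b^2,\qquad\vartheta_3=2\beta\nu b^2=-\beta\omega_3.$$

Give the two transverse channels their sinusoidal responses to $\vartheta$, which exist because $d(i\nu)\neq0$. Give the third channel the constant state that solves (3) with $Cx=\omega_3e_3$. The outputs are then the components of $\omega$, so this is a periodic solution of the flow. ∎

## Appendix C. Proof of Theorem 1

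Let $\chi_k=4sd+kn$. Continuous torque gives $\deg n\le\deg\chi_k-3$, so the three leading coefficients of $\chi_k$ do not depend on $k$. Neither do the sum of its roots and the sum of their squares.

Suppose that $\chi_k$ is Hurwitz for all $k\ge1$. The first sum then bounds the real parts of the roots, and the second bounds their imaginary parts. Thus $\chi_k(0)=kn(0)$ is bounded, which contradicts $n(0)\ne0$.

Hence $1<\mu<\infty$. By continuity of the roots, $\chi_\mu(i\nu)=0$ for some $\nu\ge0$, and $\nu\ne0$ because $n(0)\neq0$. Also $d(i\nu)\ne0$, since otherwise $\chi_1(i\nu)=0$. Therefore $g(i\nu)=-4i\nu/\mu$.

Apply Lemma 2 with $q_0(1+q_0)=2/\mu$. Substituting $q_0=(1-r^2)/(1+r^2)$ gives the formula for $r$. ∎

## Appendix D. Proof of Theorem 2

By Theorem 1, $\beta\ne0$. The maximum principle gives

$$|H(s)|\le M/|s|^3\qquad(\operatorname{Re}s\ge0).\tag{9}$$

Put $\nu_0=M/\lambda^2$ and $\Omega=1/(10|\beta|)$. Evaluating (9) at $s=\lambda$ gives $\lambda\le2\nu_0$. Suppose that (5) fails. Then

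$$|\beta|\nu_0^3<10^{-4}\lambda^2,\qquad|\beta|\nu_0<4\cdot10^{-4},\qquad\Omega>250\nu_0.\tag{10}$$

On the half-disc $\mathcal D=\{|s|\le\Omega,\ \operatorname{Re}s\ge0\}$, define the analytic functions

$$z(s)=\frac{2\beta s}{1+\sqrt{1-16\beta^2s^2}},\qquad\Phi=(1+z)H-z.$$

Both are real on the real axis, and $\Phi(0)=1$. By (4), $z(i\nu)=\Lambda(0,\nu)$. The power series of $2/(1+\sqrt{1-w})$ has nonnegative coefficients, so

$$\Big|\frac{z(s)}{\beta s}-1\Big|\le\frac2{1+\sqrt{0.84}}-1<0.05\quad\text{on }\mathcal D.\tag{11}$$

*Step 1: The forbidden curve.* Let

$$\phi(q_0,\nu)=\frac{\Lambda(q_0,\nu)-z(i\nu)}{1+\Lambda(q_0,\nu)}.$$

The equality $\Phi(i\nu)=\phi$ is equivalent to $H(i\nu)=\Lambda/(1+\Lambda)$. By Lemma 2, it never holds for $0<\nu\le\Omega$ and $0\le q_0<1$. Taking $q_0=0$ shows that $\Phi(i\nu)\ne0$.

Now let $0<q_0<1$. From (4),

$$Y\le(1+q_0)^3(1-q_0),\qquad|Y(q_0,\nu)-Y(0,\nu)|\le|2q_0-2q_0^3-q_0^4|\le2q_0.$$

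The numbers $z(i\nu)-\Lambda$ and $1+\Lambda$ have the positive real parts $q_0(1+q_0)/2$ and $(1-q_0)(2+q_0)/2$. Their principal arguments are therefore at most $4|\beta|\nu$ and $16|\beta|\nu/3$ in modulus. Hence

$$|\operatorname{Arg}(-\phi)|\le10|\beta|\nu=\nu/\Omega.\tag{12}$$

Moreover, $|\phi|\to0$ as $q_0\to0$ and $|\phi|\to\infty$ as $q_0\to1$, uniformly for $\nu\in[0,\Omega]$.

*Step 2: A phase bound.* Let $\theta(\nu)$ be the continuous argument of $\Phi(i\nu)$ with $\theta(0)=0$. The claim is that

$$|\theta(\nu)|\le\pi+\nu/\Omega\qquad(0\le\nu\le\Omega).\tag{13}$$

Suppose that $\theta(\nu_1)<-\pi-\nu_1/\Omega$. On the rectangle $[\eta,1-\eta]\times[0,\nu_1]$, consider

$$f_1=\ln|\Phi(i\nu)|-\ln|\phi|,\qquad f_2=\theta(\nu)+\pi-\operatorname{Arg}(-\phi).$$

For small $\eta>0$, $f_1$ is positive at $q_0=\eta$ and negative at $q_0=1-\eta$. By (12), $f_2$ is positive at $\nu=0$ and negative at $\nu=\nu_1$. The Poincaré–Miranda theorem [16] states that two continuous functions with these boundary signs have a common zero. At that zero $\Phi(i\nu)=\phi$, contrary to Step 1. The upper bound follows in the same way, with $-\pi$ in place of $\pi$ in $f_2$.

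*Step 3: The zeros of $\Phi$.* For $s\in\mathcal D$ with $|s|\ge\Omega/2$, (9), (10), and $M\le4\nu_0^3$ give

$$\frac{|H(s)|}{|\beta s|}\le\frac{160M}{\Omega^3}<10^{-4}.$$

Together with (11), this yields, for such $s$,

$$\Phi(s)=-\beta s\,(1+\psi(s)),\qquad|\psi(s)|<0.1.\tag{14}$$

Since $|\theta(\Omega)|\le\pi+1$, it follows that

$$\theta(\Omega)=-\operatorname{sgn}(\beta)\,\pi/2+\operatorname{Arg}(1+\psi(i\Omega)).$$

Traverse $\partial\mathcal D$ counterclockwise. The argument of $\Phi$ changes by $\pi+2\operatorname{Arg}(1+\psi(i\Omega))$ along the arc and by $-2\theta(\Omega)$ along the imaginary axis. The total is $\pi(1+\operatorname{sgn}\beta)$.

If $\beta<0$, then $\Phi$ has no zero in $\mathcal D$; put $\sigma_0=\infty$. If $\beta>0$, it has exactly one zero $\sigma_0$. This zero is simple, real by symmetry, and smaller than $\Omega/2$ by (14).

*Step 4: A monotone function.* Define

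$$\Psi(s)=\frac{\Omega+s}{\Omega-s}\cdot\frac{s^2\,\Phi(s)}{1-s^2/\sigma_0^2}.$$

The function $\Phi/(1-s^2/\sigma_0^2)$ is analytic and has no zero on $\mathcal D$. Hence, in the upper half of $\mathcal D$, $\Psi$ has a bounded harmonic argument that vanishes on $(0,\Omega)$. This argument is continuous up to the boundary, except at $0$ and $\Omega$.

On the imaginary axis, (13) gives

$$\arg\Psi(i\nu)=2\arctan(\nu/\Omega)+\pi+\theta(\nu)\ge0.$$

On the arc $s=\Omega e^{i\alpha}$, with $0<\alpha\le\pi/2$, the first factor of $\Psi$ has argument $\pi/2$. By (14), the second has argument

$$\begin{cases}3\alpha+\operatorname{Arg}(1+\psi),&\beta<0,\\ \alpha+\operatorname{Arg}(1+\psi)-\operatorname{Arg}(1-\sigma_0^2/s^2),&\beta>0.\end{cases}$$

Both expressions exceed $-\pi/2$. The minimum principle for bounded harmonic functions now gives $\arg\Psi\ge0$ in the upper half of $\mathcal D$. By the Cauchy–Riemann equations, $\Psi$ is nondecreasing on $(0,\Omega)$.

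*Step 5: The contradiction.* By (10) and (11), $\Phi(\lambda)=(1-z(\lambda))/2>0.499$. Thus $\lambda<\sigma_0$ and $\Psi(\lambda)>0.499\lambda^2$.

Let $\sigma=k\nu_0$, with $k=3$ if $\sigma_0\ge6\nu_0$ and $k=9$ otherwise. Then $\lambda<\sigma<\Omega$ and $|1-\sigma^2/\sigma_0^2|\ge3/4$. Monotonicity gives

$$\sigma^2|\Phi(\sigma)|\ge\frac{241}{259}\cdot\frac34\cdot0.499\,\lambda^2>0.348\,\lambda^2.$$

On the other hand, $|z(\sigma)|<0.004$, and (9)–(11) give

$$\sigma^2|\Phi(\sigma)|\le1.004\,\frac M\sigma+1.05|\beta|\sigma^3\le\Big(\frac{1.004}k+1.05\cdot10^{-4}k^3\Big)\lambda^2<0.34\,\lambda^2.$$

This contradiction proves (5). ∎

## Appendix E. Proof of Theorem 3

*Linear estimates.* The characteristic polynomial of each linearized channel is proportional to $(s+\ell)(s+1)(1+\varepsilon s)^2(4s+g)$. As $\varepsilon\to0$, three roots tend to those of the Hurwitz polynomial $4s^3+4s^2+2s+1$. The other two satisfy $\varepsilon s\to-1$. Hence the loop is locally stable for small $\varepsilon$, and $H(i\nu)$ is bounded on $[0,2]$ uniformly in $\varepsilon$.

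For $\nu\ge2$, (7) gives $|g(i\nu)|\le4/\nu$, so $|4i\nu+g(i\nu)|\ge3\nu$. The identity

$$s^2g(s)=-\frac{\ell s}{s+\ell}-\frac s{s+1}+\frac{2s(1+2\varepsilon s)}{(1+\varepsilon s)^2}$$

then gives $\nu^3|H(i\nu)|\le(\ell+1+4/\varepsilon)/3$. Thus $M\le2/\varepsilon$ for small $\varepsilon$.

The equation $H(\sigma)=1/2$ is equivalent to $g(\sigma)=4\sigma$. Since $g(1/2)>2$ for small $\varepsilon$, and $g(\sigma)\le3/2$ for $\sigma\ge1$, one has $1/2<\lambda<1$. Finally, $\beta=\ell/(1+\ell)$.

*Part 1.* Assume $12\varepsilon^2\le\ln(1+\delta)$, so that $\varepsilon<1/5$. Put $\xi=\rho_1-\rho_2$ and $y=\vartheta-\rho_1$. Along flows,

$$\omega=a+v+2\varepsilon\xi,\qquad\varepsilon\dot\xi=y-\xi,\qquad\varepsilon\dot y=\varepsilon\dot\vartheta-y,\qquad\varepsilon\dot\rho_2=\xi.$$

Let

$$V=U(\vartheta)+\tfrac12\|a\|^2+\tfrac12\|v\|^2+\varepsilon^2\big(3\|\xi\|^2+5\|y\|^2-\|\rho_2\|^2\big).$$

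Since $\rho_2=\vartheta-\xi-y$, one has $\|\rho_2\|^2\le4\|\vartheta\|^2+2\|\xi\|^2+4\|y\|^2$. Also $U\ge\|\vartheta\|^2/2$ for $\|\vartheta\|\le3/2$. Hence $V$ is positive definite and radially unbounded. By (1),

$$\dot V=-\ell\|a\|^2-\|v\|^2-2\varepsilon\big(\|\xi\|^2+\|y\|^2+\|\xi-2y\|^2\big)+10\varepsilon^2y^\top\dot\vartheta.$$

Because $\|\dot\vartheta\|\le\|\omega\|$, the last term is at most

$$\varepsilon\|y\|^2+25\varepsilon^3\|\omega\|^2\le\varepsilon\|y\|^2+75\varepsilon^3\big(\|a\|^2+\|v\|^2+4\varepsilon^2\|\xi\|^2\big).$$

With $\ell=100\varepsilon^3$, this gives

$$\dot V\le-25\varepsilon^3\|a\|^2-0.4\|v\|^2-\varepsilon\|\xi\|^2-\varepsilon\|y\|^2.$$

If $V$ is constant along a flow, then $a,v,\xi,y$ vanish, and $\dot v=-v-\vartheta$ gives $\vartheta=0$.

The set $\mathcal X=\{\|\rho_1\|\le2\}$ is forward invariant and is entered by every maximal solution. At a jump in $\mathcal X$, only $U$ and $y$ change in $V$, and $\|y^+\|\le3$. Thus $V^+-V\le-4\ln(1+\delta)+45\varepsilon^2<0$. Lemma 1 applies.

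*Part 2.* The states parallel to a fixed axis form an invariant set. On it, all variables are scalars and $\dot\vartheta=\gamma\omega$, with $\gamma=(1+\vartheta^2)/4\in[1/4,1]$. Take $\mathcal X=\{|v|\le2\}$, which is forward invariant and is entered by every maximal solution. Put $\varsigma=20\tanh(a/20)$ and

$$V=U+\tfrac12a^2+\tfrac12v^2+\varepsilon^2(2\rho_1^2+\rho_2^2)+\eta\,\vartheta(2v-\varsigma).$$

For small $\eta>0$, this function is positive definite and radially unbounded. Its change at a jump in $\mathcal X$ is at most $-4\ln(1+\delta)+60\eta<0$.

On $\mathcal X$, one has

$$\gamma a(2v-\varsigma)\le-\varsigma^2/8+16v^2.$$

If $|\varsigma|\ge4|v|$, this follows from $a\varsigma\ge\varsigma^2$. Otherwise $|\varsigma|<8$, and it follows from $|a|\le2|\varsigma|\le8|v|$. Using also $0<d\varsigma/da\le1$, one obtains

$$\begin{aligned}\dot V\le{}&-v^2-\eta(\vartheta^2+\varsigma^2/8)+\eta|v|\big(18|v|+2|\vartheta|+|\varsigma|\big)-\varepsilon(\rho_1^2+\rho_2^2)\\&+2\varepsilon\vartheta^2+2\varepsilon|\xi|\big(|\vartheta|+2\eta|v|+\eta|\varsigma|\big).\end{aligned}$$

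Fix $\eta$ so small that the first line is negative definite in $(v,\vartheta,\varsigma,\sqrt\varepsilon\rho_1,\sqrt\varepsilon\rho_2)$. The second line is $O(\sqrt\varepsilon)$ times the squared norm of this vector. Hence $\dot V$ is negative definite for small $\varepsilon$, and the argument of Lemma 1 applies on the invariant set. ∎

## Appendix F. Proof of Theorem 4

Let $G_\varepsilon(s)=G(s)/(1+\varepsilon s)$. Choose $0<w_1<w_2$ such that $D-(E+E^\top)/(2w^2)$ is negative definite at $w=w_1$ and positive definite at $w=w_2$. Throughout, $\nu=w/\sqrt\varepsilon$ with $w\in[w_1,w_2]$.

Let $\mathcal L^2$ and $\mathcal W^{1,2}$ be the Lebesgue and Sobolev spaces of $2\pi$-periodic $\mathbb R^3$-valued functions. The mean over a period is denoted by $\langle\cdot\rangle$.

*Step 1: An auxiliary problem.* The pure quaternion $p(t)=(\cos t,\sin t,0)$ satisfies $\bar pp'=-e_3$ and $\bar pe_3p=-e_3$. For small $\eta\in\mathcal W^{1,2}$, let $q=\exp(\eta)p$, and let $\vartheta$ be its MRP vector. Given a bounded operator $K$ on $\mathcal L^2$, seek $\eta$ and $m\in\mathbb R^3$ such that

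$$\bar qq'=-e_3+\bar pmp-K\vartheta,\qquad\langle\vartheta_1\rangle=\langle\vartheta_2\rangle=\langle\eta_3\rangle=0.\tag{15}$$

Products and smooth substitutions are smooth operations in $\mathcal W^{1,2}$. Thus (15) is a smooth equation with values in $\mathcal L^2\times\mathbb R^3$, and it holds at $(\eta,m,K)=0$.

At that point, the derivative of the first equation with respect to $(\eta,m)$ is $\bar p(\eta'-m)p$. Any prescribed value of it determines $m$ and $\eta-\langle\eta\rangle$ uniquely. The variation of $\vartheta$ is $\eta\times p+(\eta^\top p)p$, so a constant $\eta$ changes the three constraints by $(\eta_1/2,\eta_2/2,\eta_3)$. The full derivative is therefore invertible. By the implicit function theorem, for small $\|K\|$, (15) has a unique small solution. It depends continuously on $K$ and has size $O(\|K\|)$.

*Step 2: A vector field on the sphere.* For $F\in\mathrm{SO}(3)$, let $K$ annihilate constants and multiply the $k$th Fourier coefficient, $k\ne0$, by $F^\top G_\varepsilon(ik\nu)F/(2\nu)$. For small $\varepsilon$, none of these $ik\nu$ is an eigenvalue of $A$, and $\|K\|=O(\varepsilon)$ uniformly. Since $G_\varepsilon$ vanishes at infinity, $K$ is continuous in $(F,w)$ in the operator norm.

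Let $Z$ be the rotation through an angle $\alpha$ about $e_3$. The isometry $f(t)\mapsto Z^\top f(t+\alpha)$ fixes $p$. Together with $m\mapsto Z^\top m$, it carries the solution of (15) for $F$ to a solution for $FZ$. By uniqueness,

$$X=F(m_1,m_2,0)^\top\qquad\text{and}\qquad h=\langle\vartheta_3\rangle$$

depend only on $w$ and on $\mathbf n=Fe_3\in\mathbb S^2$. Both are continuous, and $X\perp\mathbf n$.

*Step 3: The sign of $h$.* Where $X=0$, equation (15) reads

$$\bar qq'=-(1+m_3)e_3-K\vartheta.\tag{16}$$

Since $U(\vartheta)$ is periodic, (1) gives $\langle\vartheta^\top(\bar qq')\rangle=0$. With $\zeta=F(1,-i,0)^\top/\sqrt2$, it follows that

$$(1+m_3)h=-\langle\vartheta^\top K\vartheta\rangle=-\frac1{2\nu}\operatorname{Re}\big(\zeta^*G_\varepsilon(i\nu)\zeta\big)+O(\varepsilon^2).$$

Now $G_\varepsilon(i\nu)=-iD/\nu-\varepsilon D+E/\nu^2+O(\varepsilon^{3/2})$, and $\zeta^*D\zeta$ is real. Therefore

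$$2\nu(1+m_3)h=\varepsilon\,\zeta^*\Big(D-\frac{E+E^\top}{2w^2}\Big)\zeta+O(\varepsilon^{3/2}).$$

For small $\varepsilon$, at every zero of $X$, one has $h<0$ if $w=w_1$ and $h>0$ if $w=w_2$.

*Step 4: Degree.* At $w=w_2$, the vector $X+h\mathbf n$ is never a nonpositive multiple of $\mathbf n$. As a map $\mathbb S^2\to\mathbb R^3\setminus\{0\}$, it is thus homotopic to the identity and has degree $1$. At $w=w_1$, it is likewise homotopic to the antipodal map and has degree $-1$. Hence it vanishes at some $(\mathbf n,w)$. At that point, $X=0$ and $\langle\vartheta\rangle=0$.

*Step 5: The lock.* By (16), the angular velocity of the path $F\vartheta(\nu t)$ is the constant $-2\nu(1+m_3)\mathbf n$ plus the zero-mean periodic response of $-G_\varepsilon$ to that path. Since the path has zero mean, the filter and the state $x$ have zero-mean periodic responses to it. Bias rejection provides $x_0\in\ker A$ with $Cx_0=-2\nu(1+m_3)\mathbf n$. Adding $x_0$ to $x$ gives a periodic solution of the filtered loop.

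Along this solution, $\|\vartheta\|=1+O(\varepsilon)<1+\delta$. The oscillating part of $\omega$ is uniformly $O(1/\nu)$, because $\|G_\varepsilon(ik\nu)\|=O(1/(|k|\nu))$. Hence $\|\omega\|=2\nu(1+O(\varepsilon))$. ∎

## Appendix G. Proof of Theorem 5

*Part 1.* Put $Q=k_pk_dI_3-k_iJ$, which is positive definite, and $y=k_d\omega+k_iz$. Then $J\dot y=-k_dy-Q\vartheta$. The function

$$V=k_dU(\vartheta)+\tfrac12k_i\|z\|^2+\tfrac12y^\top Q^{-1}Jy$$

satisfies $\dot V=-k_dy^\top Q^{-1}y$ and drops by $4k_d\ln(1+\delta)$ at each jump. If $y\equiv0$, then $\vartheta$, $\omega$, and $z$ vanish in turn. Lemma 1 applies on the whole state space.

*Part 2.* The unfiltered loop rejects bias and has $G(s)=(k_p+k_i/s)(Js+k_dI_3)^{-1}$. Thus $D=k_pJ^{-1}$ and $E=J^{-2}Q$ are positive definite, and Theorem 4 applies.

*Part 3.* Each channel has the transfer function

$$g(s)=\frac{k_p+k_i/(s+\ell)}{(s+k_d)(1+\varepsilon s)}=\frac{c_1}{s+\ell}+\frac{c_2}{s+k_d}-\frac{c_3}{1+\varepsilon s}.$$

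As $\varepsilon\to0$,

$$c_1\to\frac{k_i}{k_d},\qquad c_2\to\frac\Delta{k_d},\qquad\frac{c_3}\varepsilon=c_1+c_2\to k_p,\qquad\frac{\ell}{c_1\varepsilon^2}\to\kappa.$$

Let $\nu^2=w/\varepsilon$, with $w$ in a compact subset of $(0,\infty)$. Uniformly in $w$,

$$\operatorname{Im}g(i\nu)=-\frac{k_p+o(1)}\nu,\qquad\operatorname{Re}g(i\nu)=\varepsilon\Big(\frac\Delta w-k_p+o(1)\Big).$$

The imaginary part of $g(i\nu)=4i\nu\Lambda$ determines a continuous function $q_0(w)\in(0,1)$ of size $O(\varepsilon)$. Then $Y=1+o(1)$, and the real part of the same equation becomes

$$k_p-\Delta/w-4\kappa w+o(1)=0.$$

For small $\varepsilon$, the left side is negative at $w=\Delta/k_p$. If $\kappa<\kappa^*$, it is positive at $w=2\Delta/k_p$. The intermediate value theorem and Lemma 2 give a lock.

For the stability claim, note that each channel has order three and that $g$ has three distinct poles. The realization is therefore minimal, and similar to

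$$\dot a=-\ell a-c_1\vartheta,\qquad\dot v=-k_dv-c_2\vartheta,\qquad\varepsilon\dot\rho=\vartheta-\rho,\qquad\omega=a+v+c_3\rho.$$

Let $t_\delta=(1+(1+\delta)^2)/4$, which bounds $\|T(\vartheta)\|$. The hypothesis allows a choice of $\theta>1$ with $\kappa>4\theta^2t_\delta^2\kappa^*$. For small $\varepsilon$, the function

$$V=U+\frac{\|a\|^2}{2c_1}+\frac{\|v\|^2}{2c_2}+\frac{\varepsilon c_3}2\|\rho\|^2+\frac{\theta c_3}{c_2}v^\top\vartheta$$

is positive definite and radially unbounded. Along flows,

$$\dot V=-\frac\ell{c_1}\|a\|^2-\frac{k_d}{c_2}\|v\|^2-c_3\|\vartheta-\rho\|^2-(\theta-1)c_3\|\vartheta\|^2+\frac{\theta c_3}{c_2}v^\top\big(T(\vartheta)\omega-k_d\vartheta\big).$$

In terms of $X=(\varepsilon\|a\|,\ \|v\|,\ \sqrt\varepsilon\|\vartheta-\rho\|,\ \sqrt\varepsilon\|\vartheta\|)$, this gives

$$\dot V\le-\kappa X_1^2+\frac{\theta t_\delta k_pk_d}\Delta X_1X_2-\frac{k_d^2}\Delta X_2^2-k_pX_3^2-(\theta-1)k_pX_4^2+o(1)\|X\|^2.$$

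By the choice of $\theta$, the right side is negative definite for small $\varepsilon$. The set $\mathcal X=\{\|v\|\le2c_2(1+\delta)/k_d\}$ is forward invariant and is entered by every maximal solution. In it, each jump changes $V$ by $-4\ln(1+\delta)+O(\varepsilon)$. Lemma 1 completes the proof. ∎
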